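# Sharp Sample Complexity of Joint Kernel Entropic Gromov–Wasserstein Alignment Under Moment Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

The joint kernel entropic Gromov–Wasserstein (JK-EGW) objective of Wu, Zhu and Shi aligns $M$ modalities with a reference distribution on $\mathbb R^d$. Their sample complexity bound contains a kernel truncation error and requires the reference to have tails lighter than Gaussian. We determine exactly how many moments the parametric rate requires. At fixed regularization, the empirical objective converges at rate $n^{-1/2}$, uniformly over bounded positive semidefinite kernels and references with bounded $p$-th moment, if and only if $p\ge\max\{4,(d+1)/2\}$. Below this threshold no estimator attains that rate, even when the reference is known. For every $p>2$, the minimax exponent is $\min\{1/2,\ 1-2/p,\ 2p/(2p+d+1)\}$. Our bounds have no truncation term and need no spectral assumption. Up to logarithmic factors, they are jointly optimal in the sample size, the regularization and the number of modalities.

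## 1 Introduction

Multimodal alignment places observations of different types in one latent space, where related observations should lie close together. Wu, Zhu and Shi (2026) formulate this task as a quadratic transport problem, JK-EGW. An affinity kernel $K$ records which observations are related, and every modality is coupled to a reference distribution $\nu$ on $\mathbb R^d$ chosen by the user.

Their main theorem bounds the expected error of the empirical objective by

$$
C_{M,R,d,\kappa}\Big\{\epsilon\Big[1+(\sigma/\epsilon)^{4\lceil (R\vee d)/2\rceil+4}\Big]n^{-1/2}+\sigma\eta_R\Big\}.\tag{1}
$$

Here $\epsilon$ is the regularization, $\kappa^2$ bounds the kernel, $R$ is a truncation rank, and $\eta_R$ is the uniform error of the rank-$R$ Mercer expansion. The reference must satisfy $\int e^{|z|^4/2\sigma^2}d\nu\le2$. For a kernel of infinite rank, (1) does not give the rate $n^{-1/2}$. The tail condition also excludes Gaussian and Gaussian mixture references, both of which appear in their experiments. This leads to our question: how light must the tails of the reference be for the parametric rate to hold?

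The latent cost is quadratic, so one expects to need four moments. We show that four suffice exactly when $d\le7$. In higher dimensions the threshold is $(d+1)/2$. The reason is that, at distance $r$ from the origin, the dual potentials of JK-EGW can resolve about $r$ radial positions but only about $\sqrt r$ positions in each angular direction.

Our contributions are the following.

1. We bound the error of the full-kernel objective under any moment of order $p>2$, with no truncation term and with arbitrary dependence between paired modalities (Theorem 3).
2. We prove a minimax lower bound that matches it up to logarithmic factors, jointly in $n$, $\epsilon$ and $M$ (Theorem 4).
3. We show that the parametric rate holds without logarithmic loss at both endpoints, $p=4$ and $p=(d+1)/2$, whichever is larger. The threshold is therefore exact (Corollary 5).

### 1.1 Related Works

**Statistical analysis of Gromov–Wasserstein objectives.** Zhang et al. (2024) introduced the variational lifting for Euclidean Gromov–Wasserstein (GW) problems and proved the entropic parametric rate under the tail condition above. Groppe and Hundrieser (2024) and Li and Chen (2026) treat regularized GW on compact Euclidean sets. Kato and Wang (2025) obtain unregularized rates under polynomial moment conditions whose order grows with the ambient dimensions. Liftings in Hilbert space appear in Houry et al. (2026) and Leung et al. (2026a). None of these works gives a sharp moment condition for an entropic objective.

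**Entropic optimal transport and unbounded marginals.** Mena and Niles-Weed (2019) prove the parametric rate for entropic optimal transport (EOT) between sub-Gaussian measures. For quadratic EOT on a cube with $d\ge5$, Leung et al. (2026b) identify the minimax rate $n^{-2/d}\wedge n^{-1/2}\epsilon^{1-d/4}$ up to logarithms, and extend it to sub-Gaussian measures. The same expression appears in our bound when $p>(d+1)/2$. The tail term $n^{-(1-2/p)}$ is familiar from Fournier and Guillin (2015). To our knowledge, the threshold $(d+1)/2$ and the rate below it are new.

**Techniques.** Transferring complexity from one potential to the other is the lower complexity adaptation principle of Hundrieser et al. (2024), of which we need an $L^2$ version. Our covering lemma adapts coverings by Macbeath regions (Bárány and Larman, 1988; Arya et al., 2023). It counts the regions with Minty's change of variables, which Carlier et al. (2023) used for EOT. We perturb couplings by the shadow construction of Eckstein and Nutz (2022). The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011) on pairs of points, as do Leung et al. (2026b). Here the pairs lie far out in the tail, and the nonconvex objective requires an additional rigidity argument.

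### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $B(r)$ for the centered ball, and $\mu f=\int f\,d\mu$. Operators carry the Hilbert–Schmidt norm. Throughout,

$$
q=\frac{d+1}2,\qquad \langle z\rangle=1\vee|z|,\qquad m_2(\nu)=\int|z|^2d\nu,\qquad w_s(\nu)=\int\langle z\rangle^sd\nu .
$$

Constants $c,C$ and those in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $p$ unless we say otherwise. The *complexity* of a partition is the logarithm of its number of classes. Complexities add under successive refinement.

## 2 Joint Kernel Gromov–Wasserstein Optimal Transport

### 2.1 Problem formulation

Let $\mu^i$ be a probability measure on $\mathcal X^i$ for $i=1,\dots,M$, and let $\mathcal X=\bigsqcup_i\mathcal X^i$. With $\Gamma$ denoting the set of couplings, the JK-EGW value for $\epsilon\ge0$ is

$$
S_\epsilon(\{\mu^i\},\nu)=\inf_{\pi^i\in\Gamma(\mu^i,\nu)}\Big\{\sum_{i,j}\iint K(x,x')|z-z'|^2d\pi^i(x,z)\,d\pi^j(x',z')+\epsilon\sum_i\mathrm{KL}(\pi^i\|\mu^i\otimes\nu)\Big\}.
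$$

**Assumption 1 (Bounded kernel and finite moment).**

1. $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi$ is a measurable map into a separable Hilbert space $\mathcal H$ and $\|\Phi\|\le\kappa$.
2. $\int|z|^pd\nu\le\sigma^{p/2}$, where $p>2$.

The assumptions behind (1) imply Assumption 1 for every $p$, with $\sigma$ multiplied by a constant depending on $p$. One takes $\Phi$ to be the sequence of scaled Mercer eigenfunctions.

We observe $n$ independent tuples $(x_k^1,\dots,x_k^M)$ from any joint law $\mathsf P$ with marginals $\mu^i$. Independently, we draw $n$ i.i.d. points from $\nu$. The empirical measures are $\hat\mu_n^i$ and $\hat\nu_n$.

### 2.2 Variational lifting without truncation

The value depends on $\mu^i$ only through the law of $\Phi$. Indeed, pushing a coupling forward by $\Phi$ does not increase its KL term, and a conditional law of $z$ given $\Phi(x)$ can be pulled back with the same objective. We therefore identify $x$ with $\Phi(x)/\kappa$ and replace $z$ by $z/\sqrt\sigma$. Then $S_\epsilon=M^2\kappa^2\sigma\,\mathsf S$, where

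$$
\mathsf S=\inf_{\pi^i}\Big\{\mathcal Q(\bar\pi)+\frac\delta M\sum_i\mathrm{KL}(\pi^i\|\mu^i\otimes\nu)\Big\},\qquad \delta=\frac{\epsilon}{M\kappa^2\sigma}.
$$

Here $\bar\pi=\frac1M\sum_i\pi^i$ and, with $\bar x=\frac1M\sum_i\int x\,d\mu^i$,

$$
\mathcal Q(\pi)=2\int\langle x,\bar x\rangle|z|^2d\pi-2\|V_\pi\|^2,\qquad V_\pi=\int x\otimes z\,d\pi .\tag{2}
$$

For a linear map $A:\mathbb R^d\to\mathcal H$, define

$$
\ell_A(x,z)=4\langle x,Az\rangle-2\langle x,\bar x\rangle|z|^2,\qquad U_A(\mu,\nu)=\sup_{\pi\in\Gamma(\mu,\nu)}\{\pi\ell_A-\delta\,\mathrm{KL}(\pi\|\mu\otimes\nu)\}.
$$

**Lemma 2 (Lifting and continuity).** *We have*

$$
\mathsf S=\inf_A\Big\{2\|A\|^2-\frac1M\sum_iU_A(\mu^i,\nu)\Big\},
$$

*and $A$ may be restricted to any set containing all the operators $V_{\bar\pi}$. Moreover, $|\mathsf S|\le2m_2(\nu)$, and $\mathsf S$ is continuous under $W_2$ convergence of the marginals.*

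The proof is in Appendix A.

## 3 Theoretical Analysis

### 3.1 Sample Complexity

For real $n\ge1$, set

$$
h_n=(\delta\wedge1)\vee n^{-2/d},\qquad \theta=\min\Big\{\frac12,\frac p{p+q}\Big\},\qquad \rho_n=h_n\big(nh_n^{d/2}\big)^{-\theta}.
$$

Let $L_n=\log(e/h_n)$ if $d=4$, let $L_n=\log(enh_n^{d/2})$ if $d\ge5$ and $p=q$, and let $L_n=1$ otherwise.

**Theorem 3 (Full-kernel sample complexity).** *Suppose Assumption 1 holds, and let $\tilde\nu$ be either $\nu$ or $\hat\nu_n$. For all $\epsilon\ge0$ and $n,M\ge1$,*

$$
\mathbb E\big|S_\epsilon(\{\hat\mu_n^i\},\tilde\nu)-S_\epsilon(\{\mu^i\},\nu)\big|\le C_{d,p}\,M^2\kappa^2\sigma\,\big(n^{-1/2}+n^{-(1-2/p)}+L_n\rho_n\big).
$$

*If $p=q\ge4$ and $\epsilon>0$, the left side is also at most $C_{d,\delta}\,M^2\kappa^2\sigma\,n^{-1/2}$.*

For example, if $d\ge5$ and $p>4\vee q$, the error is at most

$$
C_{d,p}\,M^2\kappa^2\sigma\,\Big[1+(M\kappa^2\sigma/\epsilon)^{d/4-1}\Big]n^{-1/2}.
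$$

This covers Gaussian mixtures and every reference allowed in (1). Neither $R$ nor $\eta_R$ appears. At $d=32$, the dimension used by Wu et al., the power of $1/\epsilon$ is $7$, whereas in (1) it is at least $67$.

**Theorem 4 (Minimax lower bound).** *Let $d\ge1$, $p>2$ and $n\ge n_0(d,p)$. For all $M,\kappa,\sigma,\epsilon$ with $0\le\delta\le\log n$, there are finite feature spaces, a kernel $K\ge0$ and a reference $\nu$ satisfying Assumption 1 such that*

$$
\inf_{\hat S}\sup_{\mathsf P}\mathbb E\big|\hat S-S_\epsilon(\{\mu^i\},\nu)\big|\ge c\,M^2\kappa^2\sigma\,\big(n^{-1/2}+n^{-(1-2/p)}+(\log n)^{-C}\rho_n\big).
$$

*The estimator $\hat S$ may depend on $K$ and $\nu$.*

For fixed $\delta>0$, $\rho_n$ has order $n^{-\theta}$. The two theorems therefore give the following.

**Corollary 5 (Exact moment threshold).** *Fix $d,M,\kappa,\sigma$, $\epsilon>0$ and $p>2$. The worst-case minimax risk under Assumption 1 is, up to logarithmic factors,*

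$$
n^{-\min\{1/2,\ 1-2/p,\ 2p/(2p+d+1)\}}.
$$

*It is $O(n^{-1/2})$ if and only if $p\ge\max\{4,(d+1)/2\}$. In that case the empirical objective attains this rate.*

Wu et al. also ask how JK-EGW behaves for very large $M$. For the sampling error, the theorems show that increasing $M$ acts on $S_\epsilon/M^2$ in the same way as decreasing $\epsilon$. For $d\ge5$, the error of $S_\epsilon/(M^2\kappa^2\sigma)$ is $O(n^{-2/d}+n^{-(1-2/p)})$ uniformly in $M$ and $\epsilon$.

### 3.2 Proof Sketch

We compare a sample of size $2n$ with a random half of it, and sum these comparisons over dyadic sample sizes. If $\lambda$ is the uniform measure on a list $y_1,\dots,y_{2n}$ and $\xi_k$ are independent random signs, put

$$
\dot\lambda=\frac1{2n}\sum_{k=1}^n\xi_k(\delta_{y_k}-\delta_{y_{n+k}}).
$$

We call $\lambda+\dot\lambda$ a *random half* of $\lambda$. For a finitely supported probability measure $\bar\mu$ on the unit ball of $\mathcal H$, let

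$$
\mathcal A=\Big\{A=\int x\otimes b(x)\,d\bar\mu:\ \|b\|_{L^2(\bar\mu;\mathbb R^d)}\le3,\ \|A\|\le2\Big\}.
$$

Set $\Psi(n)=n^{-1/2}+L_n\rho_n$. Let $p_0=3$ for $d\le4$ and $p_0=2d/(d-2)$ for $d\ge5$.

**Proposition 6 (Halving one marginal).** *Let $d\ge3$, $p\ge p_0$, $\delta>0$, and fix any $\bar x$ with $\|\bar x\|\le1$. Let $\mu$ and $\nu$ be finitely supported, with $\mu$ on the unit ball and $m_2(\nu)\le4$. Suppose one of them is uniform on a list of $2n$ points, and obtain $(\mu',\nu')$ by replacing it with a random half. Put $\mathcal E=\mathbb E\sup_{A\in\mathcal A}|U_A(\mu',\nu')-U_A(\mu,\nu)|$. Then:*

*(a) $\mathcal E\lesssim\sqrt{w_4(\nu)/n}+w_p(\nu)\Psi(n)$.*

*(b) If $p=q\ge4$, then $\mathcal E\le C_{d,\delta}\,w_p(\nu)\,n^{-1/2}$.*

The latent potentials of these problems belong to the class $\mathcal G_\delta$ of functions

$$
g(z)=\delta\log\int e^{(b|z|^2+\langle a,z\rangle)/\delta}\,d\varrho(b,a),\tag{3}
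$$

where $\varrho$ is a finitely supported probability measure on $[-2,2]\times B(8)$. This class does not depend on the kernel. We measure its size on the shells $\Omega_1=\{|z|<2\}$ and $\Omega_r=\{r\le|z|<2r\}$, $r=2,4,\dots$

**Lemma 7 (Complexity of potentials on a shell).** *For $0<\eta\le r$, the class $\mathcal G_\delta$ has a partition of complexity $O(r^q\eta^{-d/2})$ into classes of diameter at most $\eta$ in the supremum norm on $\Omega_r$. If $\eta\le\delta_1:=\delta\wedge1$, then for every $\alpha>0$ the complexity can be taken to be $O_\alpha\big(r^q\delta_1^{-d/2}(\delta_1/\eta)^\alpha\big)$.*

The factor $r^q$ produces the threshold. Semiconvexity alone would give $r^d$.

Two further steps lead to Proposition 6. First, we move from $\mu$ to its random half along a line segment. The marginal constraint along this segment transfers $L^2$ bounds from latent potentials to feature potentials. Second, at $p=q$ ordinary chaining loses a logarithm. We remove it by showing that nearly optimal potentials differ by almost a constant on cells larger than the regularization scale. The complete proofs are in Appendices B and C.

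## 4 Conclusion

The sampling error of JK-EGW is governed by the latent dimension, the moments of the reference and the ratio $\epsilon/M$. No decay of the kernel spectrum is needed. The threshold for the parametric rate is exact, while logarithmic gaps remain in the joint rate. Our lower bound uses fully dependent modalities, so the dependence on $M$ may be smaller when modalities are sampled independently.

## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2

The identity $-2\|V\|^2=\min_A\{2\|A\|^2-4\langle A,V\rangle\}$, with minimizer $A=V$, gives the lifting. It remains valid if $\bar x$ in (2) is replaced by any fixed vector. Since $|K|\le1$, we have $|\mathcal Q|\le2m_2(\nu)$. The KL terms are nonnegative and vanish at product couplings, so $|\mathsf S|\le2m_2(\nu)$.

Now couple each marginal with a new marginal. Given $(X,Z)\sim\pi^i$, draw $X'$ given $X$ and, independently, $Z'$ given $Z$ from these couplings. The law of $(X',Z')$ is the *shadow* of $\pi^i$. By data processing its KL term is no larger than that of $\pi^i$.

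Formula (2) involves only $\mathbb EX$, $\mathbb E[X|Z|^2]$ and $\mathbb E[X\otimes Z]$. Their changes tend to zero with $\mathbb E\|X-X'\|^2+\mathbb E|Z-Z'|^2$, uniformly in $\pi^i$. For the second of them, use

$$
\mathbb E\big[\|X-X'\||Z|^2\big]\le T\,\mathbb E\|X-X'\|+2\,\mathbb E\big[|Z|^2\mathbf 1_{|Z|^2>T}\big]
$$

and the uniform integrability of $|z|^2$ along a $W_2$-convergent sequence. Taking shadows in both directions proves continuity. ∎

## Appendix B. Proofs for Section 3

We use the normalization of Section 2.2.

### B.1 Proof of Theorem 3

For $d=3$ we have $\rho_n\le n^{-1/2}$, so the cases $d\le2$ follow by embedding in $\mathbb R^3$. Assume $d\ge3$. From the definitions,

$$
\Psi(tn)\lesssim t^{-c}\Psi(n)\qquad(t\ge1)\tag{4}
$$

for some $c\in(0,1)$.

**The case $p\ge p_0$.** Extend the samples to infinite sequences. Write $\mathsf S_{m,n}$ for the value at $(\{\hat\mu_m^i\},\hat\nu_n)$, and put $\Delta_n=n^{2/p-1}+\Psi(n)$. We claim that

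$$
\mathbb E|\mathsf S_{n,n}-\mathsf S_{2n,n}|+\sup_m\mathbb E|\mathsf S_{m,n}-\mathsf S_{m,2n}|\lesssim\Delta_n.\tag{5}
$$

The KL terms here are at most $\log(2n)$, so the case $\delta=0$ follows by letting $\delta\downarrow0$. Let $\delta>0$.

We have $\mathbb Ew_p(\hat\nu_n)\le2$ and

$$
\mathbb E\sqrt{w_4(\hat\nu_n)/n}\lesssim n^{-1/2}+n^{2/p-1}.\tag{6}
$$

For $p\ge4$ this is Jensen's inequality. For $p<4$, first use $(\sum_k\langle z_k\rangle^4)^{1/2}\le(\sum_k\langle z_k\rangle^p)^{2/p}$.

Let $\hat m=m_2(\hat\nu_{2n})$. All the values in (5) are bounded in modulus by $4\hat m$. Since $\mathbb E\hat m\le1$, symmetrization and (6) give

$$
\mathbb E[\hat m\mathbf 1_{\hat m>2}]\le2\,\mathbb E|\hat m-\mathbb E\hat m|\lesssim\Delta_n .
$$

We may thus work on the event $\hat m\le2$, where every half of $\hat\nu_{2n}$ has second moment at most $4$.

For the first term in (5), exchange the whole tuples numbered $k$ and $n+k$ at random. This preserves the joint law and turns each $\hat\mu_n^i$ into a random half of $\hat\mu_{2n}^i$. Replace the mean feature of the half sample in (2) by that of the full sample. The expected distance between the two means is at most $n^{-1/2}$, so the value changes by at most $8n^{-1/2}$ in expectation.

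Take $\bar\mu=\frac1M\sum_i\hat\mu_{2n}^i$. In both problems, the first marginal of $\bar\pi$ has a density $u\le2$ with respect to $\bar\mu$. Hence $V_{\bar\pi}\in\mathcal A$, with $b(x)=u(x)\mathbb E_{\bar\pi}[z\mid x]$. Apply Lemma 2, then Proposition 6(a) to each modality, then (6). This bounds the first term. The second is bounded in the same way, by exchanging latent points and taking $\bar\mu=\frac1M\sum_i\hat\mu_m^i$.

Empirical measures converge almost surely in $W_2$. By Lemma 2, $\mathsf S_{2^jn,2^jn}\to\mathsf S$ and $\mathsf S_{n,2^jn}\to\mathsf S(\{\hat\mu_n^i\},\nu)$ as $j\to\infty$. By (4), $\sum_j\Delta_{2^jn}\lesssim\Delta_n$. Telescoping (5) and Fatou's lemma show that $\mathsf S_{n,n}$ is within $O(\Delta_n)$ of both limits in $L^1$. This proves both versions of the bound. When $p=q\ge4$, the same argument with Proposition 6(b) gives the last assertion of the theorem.

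**The case $2<p<p_0$.** At exponent $p_0$, the bound just proved is $O(n^{2/p_0-1})$ uniformly in $\delta$. For $d\le4$ this is immediate. For $d\ge5$, we have $p_0\ne q$ and $\theta\ge2/d$, so $L_n\rho_n\le n^{-2/d}=n^{2/p_0-1}$.

Let $R=n^{1/p}$ and replace $z$ by $z\mathbf 1_{|z|\le R}$. Taking shadows in both directions shows that $\mathsf S$ changes by at most

$$
2\,\nu(|z|^2\mathbf 1_{|z|>R})+4\,\nu(|z|\mathbf 1_{|z|>R})\,\nu(|z|)\lesssim R^{2-p}=n^{2/p-1}.
$$

The same holds in expectation for $\hat\nu_n$, after separating the diagonal terms of the product. The truncated reference satisfies Assumption 1 with exponent $p_0$ and scale $\sigma'=n^{2/p-2/p_0}$. Its sampling error is therefore $O(\sigma'n^{2/p_0-1})=O(n^{2/p-1})$. ∎

### B.2 Proof of Proposition 6(a)

Write $w_s=w_s(\nu)$. For each $g\in\mathcal G_\delta$, fix a representation (3), and let $g^\circ$ be the function obtained by deleting the term $\langle a,z\rangle$. Then $|g-g^\circ|\le8|z|$. The following lemma is proved in Appendix C.3.

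**Lemma 8 (Global partitions).** *Let $k\ge1$, $\beta>(d+1)/d$ and $\tau_k(\beta)=h_k(kh_k^{d/2})^{-\beta/q}$. The set $\mathcal A\times\mathcal G_\delta$ has a partition of complexity $O_\beta(k)$ such that any two members of a class satisfy*

*(i) $\|(A-A')^*x\|_{L^4(\mu)}\le1/k$;*

*(ii) $\|g^\circ-g'^\circ\|_{L^2(\nu)}\le\sqrt{w_4}/k$;*

*(iii) $|g-g'|\le32\tau_k(\beta)\langle z\rangle^\beta+|g^\circ-g'^\circ|$ on $\mathbb R^d$.*

**Interpolation.** We use standard EOT duality on finite sets. The value $U_A(\mu,\nu)$ is the minimum of $\mu f+\nu g$ over pairs for which

$$
\Pi=e^{(\ell_A-f-g)/\delta}\,\mu\otimes\nu
$$

is a probability measure. At the minimum, $\Pi$ is the optimal coupling and

$$
f(x)=\delta\log\int e^{(\ell_A(x,\cdot)-g)/\delta}d\nu,\qquad g(z)=\delta\log\int e^{(\ell_A(\cdot,z)-f)/\delta}d\mu .\tag{7}
$$

Extend $g$ to $\mathbb R^d$ by (7) and normalize $g(0)=0$. Then $g\in\mathcal G_\delta$ whenever $A\in\mathcal A$.

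Let $\lambda$ be the marginal being halved, and let $F$ denote the potential on that side. For $0\le t<1$, let $F_{A,t}$ be the optimal such potential when $\lambda$ is replaced by $\lambda_t=\lambda+t\dot\lambda$. The equation for $F$ in (7) does not involve $t$, and minimizing over its solutions expresses $U_A$ as a minimum of affine functions of $t$. So $U_A$ is concave and continuous on $[0,1]$, with supergradient $\dot\lambda F_{A,t}$. Consequently

$$
\mathcal E\le\int_0^1\mathbb EY_t\,dt,\qquad Y_t=\sup_{A\in\mathcal A}|\dot\lambda F_{A,t}|.\tag{8}
$$

Fix $t$. We define *admissible* triples $(A,f,g)$, always with $A\in\mathcal A$ and $g\in\mathcal G_\delta$.

- If $\nu$ is halved, set $\Lambda=1$ and require the second equation in (7).
- If $\mu$ is halved, set $\Lambda=(1-t)^{-1}$. Require the first equation in (7), and require that the probability measures $\pi_x=e^{(\ell_A(x,\cdot)-f(x)-g)/\delta}\nu$ satisfy $\int\pi_x\,d\mu\le\Lambda\nu$.

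The admissible set does not depend on the signs. It contains the optimal triples at times $0$ and $t$, because $\lambda\le(1-t)^{-1}\lambda_t$.

**Transfer between potentials.** When $\mu$ is halved, Jensen's inequality gives, for two admissible triples,

$$
|f-f'|(x)\le\int\big(|g-g'|(z)+4|(A-A')^*x|\,|z|\big)\,d(\pi_x+\pi'_x)(z).\tag{9}
$$

It also gives $\nu(\ell_A(x,\cdot)-g)\le f(x)\le\pi_x(\ell_A(x,\cdot)-g)$. Admissibility implies

$$
\|\pi_xu\|_{L^s(\mu)}\le\Lambda^{1/s}\|u\|_{L^s(\nu)}\qquad(s\ge1).\tag{10}
$$

Put $W=\Lambda w_p$ and $D_0=\sqrt{\Lambda w_4}$. Whichever marginal is halved, $\|F\|_{L^2(\lambda)}\lesssim D_0$. Since $p_0/2>(d+1)/d$, Lemma 8 applies with $\beta=p/2$ and with $\beta=p$. Together with (9), (10) and Hölder's inequality, it gives partitions of the admissible set of complexity $O(k)$ on which $F$ has

$$
L^2(\lambda)\text{-diameter }D_k\lesssim\sqrt W\tau_k(p/2)+\frac{D_0}k,\qquad L^1(\lambda)\text{-diameter }D'_k\lesssim W\tau_k(p)+\frac{D_0}k.\tag{11}
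$$

In both estimates, the terms coming from (i) and (ii) are bounded in $L^2$.

**Chaining.** The variable $\dot\lambda F$ is sub-Gaussian with variance proxy $\|F\|_{L^2(\lambda)}^2/n$, and $|\dot\lambda F|\le\|F\|_{L^1(\lambda)}$. Take successive common refinements of the partitions for $k=1,2,4,\dots,k_*$, and apply the sub-Gaussian maximal inequality to differences of representatives. This gives

$$
\mathbb E\sup|\dot\lambda F|\lesssim D'_{k_*}+n^{-1/2}\Big(D_0+\sum_{k\le k_*\text{ dyadic}}\sqrt k\,D_k\Big).\tag{12}
$$

Let $N=nW$ and $h=h_N$. Let $k_*$ be the largest power of two not exceeding $h^{-d/2}(Nh^{d/2})^{1-\theta}$. Then $k_*\ge\sqrt N/2$ and $h_{k_*}\asymp h$. Since $(1-\theta)p/q\ge\theta$, we have $\tau_{k_*}(p)\lesssim\rho_N$.

The quantity $\sqrt k\,\tau_k(p/2)$ equals $k^{1/2-2/d}$ for $k\le\delta_1^{-d/2}$, and is proportional to $k^{(1-p/q)/2}$ beyond that point. Its dyadic sum up to $k_*$ is therefore $O(1)$ for $d=3$ and $O(\log(e/h))$ for $d=4$. For $d\ge5$ it is

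$$
O\big(L_Nh^{1-d/4}(Nh^{d/2})^{1/2-\theta}\big).
$$

In every case the sum is $O(\sqrt N\,\Psi(N))$. By (11), (12) and (4),

$$
\mathbb EY_t\lesssim\sqrt{\Lambda w_4/n}+W\Psi(nW)\lesssim\sqrt{\Lambda w_4/n}+\Lambda^{1-c}w_p\Psi(n).
$$

Both powers of $\Lambda$ are integrable in $t$, so (8) completes the proof. ∎

### B.3 Proof of Proposition 6(b)

Here $p=q\ge4$, so $d\ge7$. Constants in this subsection may depend on $\delta$. Call an admissible triple *$\gamma$-optimal* if $\mu f+\nu g\le U_A(\mu,\nu)+\gamma$. Let $X(\gamma)$ be the supremum of $|\dot\lambda F|$ over these triples. We first show that

$$
\mathbb EX(\gamma)\lesssim\sqrt{W/n}\,\log\big(e+\gamma\sqrt{nW}\big).\tag{13}
$$

**Step 1: closeness of couplings.** Let $(A,f,g)$ be $\gamma$-optimal, and let $A_0\in\mathcal A$ satisfy $\|(A-A_0)^*x\|_{L^4(\mu)}\le1/k$. Write $\pi_A,\pi_0$ for the optimal couplings of $(\mu,\nu)$ for $A,A_0$, and $(f_0,g_0)$ for the potentials of $\pi_0$. Every $\pi\in\Gamma(\mu,\nu)$ satisfies $\|\ell_A-\ell_{A_0}\|_{L^2(\pi)}\lesssim w_p^{1/4}/k$.

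Let $d_H$ be the Hellinger distance, so that $d_H^2\le\mathrm{KL}$. The formulas for the densities give $\mathrm{KL}(\pi_A\|\Pi)\le\gamma/\delta$ and

$$
\delta\big[\mathrm{KL}(\pi_A\|\pi_0)+\mathrm{KL}(\pi_0\|\pi_A)\big]=\int(\ell_A-\ell_{A_0})\,d(\pi_A-\pi_0)\lesssim\frac{w_p^{1/4}}k\,d_H(\pi_A,\pi_0).
$$

Hence $d_H^2(\Pi,\pi_0)\lesssim\gamma_k:=\gamma+\sqrt{w_p}/k^2$. Put $\phi=g-g_0$ and $\psi=f-f_0$. Since $(e^{u/2}-1)^2\gtrsim1\wedge u^2$, we get

$$
\int e\,d\nu\lesssim\gamma_k,\qquad\text{where }e(z)=\int1\wedge(\phi(z)+\psi(x))^2\,\pi_0(dx\mid z).\tag{14}
$$

**Step 2: near constancy on cells.** Let $H\ge1$. Cover each shell $\Omega_r$ by the cells of Lemma 9 (Appendix C.1) for $g_0$, at scale $(H\wedge r)/64$. In the coordinates of that lemma, a cell is convex, and on it $g_0$ and every $\ell_{A_0}(x,\cdot)$ are within $O(H)$ of affine functions.

Take $z,z'$ in one cell. The geometric mean of the densities of $\pi_0(\cdot\mid z)$ and $\pi_0(\cdot\mid z')$ is then at least $e^{-CH}$ times the corresponding density at the coordinate midpoint. The latter is a probability density by (7). By Cauchy–Schwarz, the minimum of the two conditional laws has mass at least $e^{-C'H}$. Integrating against this minimum gives

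$$
1\wedge(\phi(z)-\phi(z'))^2\le e^{CH}\big(e(z)+e(z')\big).
$$

Restrict the cells to their shells and make them disjoint. In each, choose $z'\in\operatorname{supp}\nu$ minimizing $e$. By (14), there is a function $\chi$, constant on cells, with

$$
\int1\wedge(g-g_0-\chi)^2d\nu\le e^{CH}\gamma_k.\tag{15}
$$

**Step 3: improved partitions.** Let $k=2^j$ and $1\le H\le1+j$, and define $R\ge1$ by $k=R^qH^{-d/2}$. Partition the $\gamma$-optimal triples so that (i) and (ii) of Lemma 8 hold. Then refine using Lemma 7.

- On shells $r>R$, use accuracy $\eta=H(r/R)^{3/2}$. The total complexity is $\sum_{r>R}O(k(r/R)^{q-3d/4})=O(k)$. Shells with $\eta>r$ need no refinement, since there $|g-g'|\le32\eta+|g^\circ-g'^\circ|$.
- On shells $r\le R$, use accuracy $H\wedge r$. The complexity on such a shell is $O(n_r)$, where $n_r=r^q(H\wedge r)^{-d/2}$.

The number of cells in $\Omega_r$ is also $O(n_r)$, and

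$$
\sum_{r\le R}n_r\log(eR/r)\lesssim k+\sqrt H\log(eR)\lesssim k.\tag{16}
$$

In each class fix a member $(A_0,f_1,g_1)$. Apply (15) to $g_1$ and to any other member $g$, and subtract. On the shells $r\le R$ we have $|g-g_1|\le H$, so we may clip the cellwise constants to $[-H,H]$. On these shells, $g-g_1$ is then within $e^{CH}\sqrt{\gamma_k}$ in $L^2(\nu)$ of a cellwise constant function bounded by $H$. Refine the partition by rounding its values on $\Omega_r$ to multiples of $H(r/R)^p$. By (16), the complexity remains $O(k)$.

Since $p\ge4$, two members of a final class satisfy

$$
\|g-g'\|_{L^2(\nu)}\lesssim HR^{-p/2}b(R)+e^{CH}\sqrt{\gamma_k}+\frac{\sqrt{w_p}}k,\qquad b(R)^2=\int\langle z\rangle^p\min\Big\{\frac{\langle z\rangle}R,\frac R{\langle z\rangle}\Big\}d\nu .
$$

Using (9), (10) and $p=q$, we obtain

$$
\sqrt k\,D_k\lesssim\sqrt\Lambda\,\Big(H^{1-d/4}b(R)+e^{CH}\big(\sqrt{k\gamma}+\sqrt{w_p/k}\big)\Big).\tag{17}
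$$

**Step 4: summation.** Let $J=\lfloor\log_2(1/\gamma)\rfloor$. For $0\le j\le J$, take $H_j=1+c_0\min\{j,J-j\}$. If $c_0$ is small enough, then $e^{CH_j}\lesssim2^{\min\{j,J-j\}/4}$ and $R_{j+1}/R_j\ge(3/2)^{1/q}$. The second property gives $\sum_jb(R_j)^2\lesssim w_p$. Also $\sum_jH_j^{2-d/2}\lesssim1$, because $d\ge7$. By Cauchy–Schwarz and geometric summation, (17) sums to $O(\sqrt W)$ over $j\le J$.

For the remaining levels up to $k_*\asymp\sqrt{nW}$, use (11). There are $O(\log(e+\gamma\sqrt{nW}))$ of them, and each contributes $O(\sqrt W)$. Finally, $D'_{k_*}\lesssim\sqrt{W/n}$. Now (12) proves (13).

**Step 5: localization.** Let $Y=Y_0\vee Y_t$. Comparing the optimal pairs at times $t$ and $0$ in the dual problem at time $t$ shows that both triples are $2Y$-optimal. Thus $Y\le X(2Y)$.

Put $B=\sqrt{W/n}\log(eW)$. The Kahane–Khintchine inequality gives $\mathbb EX^2\lesssim(\mathbb EX)^2$ for any seminorm $X$ of a Rademacher sum. So (13) yields $\mathbb EX(2^{i+2}B)^2\lesssim(1+i)^2B^2$. On the event $2^iB<Y\le2^{i+1}B$, we have $Y\le X(2^{i+2}B)^2/(2^iB)$. Therefore

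$$
\mathbb EY\lesssim B+B\sum_{i\ge0}2^{-i}(1+i)^2\lesssim\sqrt{\Lambda w_p/n}\,\log(e\Lambda w_p).
$$

Integrating in (8) completes the proof. ∎

### B.4 Proof of Theorem 4

Take $M$ copies of one feature space with the same feature map, and let all coordinates of each tuple coincide. By Lemma 2, $\mathsf S$ equals its value for one modality with the same $\delta$. So we may assume $M=1$. It suffices to obtain each of the three terms separately.

**The first two terms.** Let $\mathcal X=\{0,1\}$, $\Phi(x)=x$ and $u=\mu(\{1\})$.

First let $\nu$ be uniform on $\{\pm e_1\}$. Then $\mathcal Q\ge2u^2-2(1-u)^2$, which equals $1$ at $u=3/4$. Turning $x=1$ into $x=0$ with probability $s$ multiplies $\mathcal Q$ by $(1-s)^2$ and does not increase the KL term. So the values at $u=\frac34$ and $u=\frac34(1-s)$ differ by at least $s$. Le Cam's two-point method with $s=cn^{-1/2}$ gives the first term.

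Next let $w=1/(4n)$, and let $\nu$ put mass $w$ at $w^{-1/p}e_1$ and the rest at $0$. At $u=1$ the value is $2(1-w)w^{1-2/p}$. At $u=1-w$, matching $x=0$ with the distant atom gives $\mathsf S\le\delta w\log(e/w)$. The two sample laws are within total variation $1/4$, which gives the second term.

For $d\le4$ these terms dominate $\rho_n$. Indeed $\rho_n\le n^{-\theta}$, and $\theta<1/2$ only if $d=4$ and $p<5/2$, in which case $\theta>1-2/p$. From now on $d\ge5$.

**Construction.** Write $L=\log n$ and $h=h_n$. Let $r_0=1$ if $p\ge q$, and $r_0=(nh^{d/2})^{1/(p+q)}$ otherwise. With $c_1$ a small constant, set

$$
a=L^2,\quad v=a^{-p},\quad r=\frac{r_0L^6}v,\quad w=(4r)^{-p},\quad H=hL^4,\quad \zeta=\sqrt{\frac H{vr}},\quad J=\Big\lfloor\frac{c_1r}{\sqrt H}\Big\rfloor .
$$

Then $\zeta\le L^{-1}$, $wr/v\le L^{-6}$ and $J\ge L^4$. The support of $\nu$ consists of a tail, $3d$ anchors and the origin.

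For the *tail*, fix a small spherical cap whose images under the signed permutations of coordinates are at positive distance from each other. Place $\asymp\zeta^{1-d}$ pairs of points in the cap, so that partners are at distance exactly $\zeta$ and all points are $\zeta$-separated. Scale them to each radius $r(1+i/J)$, $1\le i\le J$. The orbit of one scaled pair under signed permutations is a *block*, and the orbits of its two points are the *halves* of the block. There are $N\asymp J\zeta^{1-d}$ blocks. Spread mass $w/N$ uniformly on each.

The *anchors* on axis $i$ are $4^{3i-2}ae_i$, $-4^{3i-1}ae_i$ and $4^{3i}ae_i$. Let $\psi$ be piecewise linear, with equally spaced values from $0$ to $1$ at the knots

$$
0,\ (4a)^2,\ (4^2a)^2,\ \dots,\ (4^{3d}a)^2,\ r^2,\ 4r^2 .
$$

Give the anchors on axis $i$ the masses $s_i(\vartheta_i,1,1-\vartheta_i)$. The function $(2-\psi(|z|^2))|z|$ increases strictly along the anchors. We can therefore choose first $\vartheta_i\in(0,1)$ and then $s_i>0$ so that

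$$
\int\frac z{|z|}d\nu=0,\qquad\int(2-\psi(|z|^2))\,z\,d\nu=0,\qquad\int\frac{z\otimes z}{|z|}d\nu=vI.\tag{18}
$$

Here $0/|0|=0$. The tail contributes zero to the first two integrals, and a multiple of $I$ of size at most $2wr<v$ to the third. Put the remaining mass at the origin. The $p$-th moment of $\nu$ is at most $2^{-p}+O(va^{p-1})\le1$.

Let $\mathcal X=\operatorname{supp}\nu$ and

$$
\Phi(x)=\tfrac13\big(2-\psi(|x|^2),\ x/|x|\big).
$$

Then $\|\Phi\|\le1$ and $K\ge0$. Set $\alpha=1\wedge\sqrt{N/(nw)}$. For $t\in[-1,1]^N$, obtain $\mu_t$ from $\nu$ by multiplying the masses on the two halves of block $j$ by $1\pm\alpha t_j$.

**The value at $\mu_t$.** The mean feature is $\frac13(\bar b,0)$, with $\bar b\in[1,2]$ independent of $t$. Integrals of radial functions do not depend on $t$ either. Let $V_0=\int\Phi(z)\otimes z\,d\nu$. By (2) and (18), every $\pi\in\Gamma(\mu_t,\nu)$ satisfies

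$$
\mathcal Q(\pi)=C_0+\pi G-2\|V_\pi-V_0\|^2,
$$

where $C_0$ depends on neither $t$ nor $\pi$, and

$$
G(x,z)=\frac{2\bar b}9\int_{|x|^2}^{|z|^2}\big(\psi(s)-\psi(|x|^2)\big)ds+\frac{4v}9\Big(|z|-\Big\langle\frac x{|x|},z\Big\rangle\Big).
$$

Both terms of $G$ are nonnegative and vanish when $x=z$. For $x\ne z$, the definition of $\psi$ gives the following bounds.

- If $z$ is not in the tail, then $G\gtrsim a^2\ge H$.
- If $z$ is in the tail and $x$ is not, then $G\gtrsim r^2$.
- If both are in the tail, then $G\gtrsim r^2(\psi(|x|^2)-\psi(|z|^2))^2+vr\big|x/|x|-z/|z|\big|^2$.

Let $z$ lie in block $j$. Points $x$ of a different radius have $G\gtrsim r^2/J^2$, so $G\ge H$ when $c_1$ is small. Among the other points of the same radius, the partner of $z$ minimizes $G$, with value $G_j=\frac29H|z|/r\in[\frac29H,\frac49H]$. Every point whose mass was decreased must receive its deficit from another point, and its partner has exactly that surplus. Hence

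$$
\min_{\pi\in\Gamma(\mu_t,\nu)}\pi G=T(t):=\frac{w\alpha}{2N}\sum_jG_j|t_j| .
$$

Next, $V_\pi-V_0=\int(\Phi(x)-\Phi(z))\otimes z\,d\pi$. Split this integral according to whether $z$ is in the tail. Off the tail, $\int|z|^2d\nu\lesssim va$. On the tail, $G\gtrsim vr\|\Phi(x)-\Phi(z)\|^2$. Cauchy–Schwarz gives

$$
\|V_\pi-V_0\|^2\lesssim\Big(\frac{va}{a^2}+\frac{wr^2}{vr}\Big)\pi G\lesssim L^{-2}\,\pi G .
$$

Finally, $\mathrm{KL}(\pi\|\mu_t\otimes\nu)=\operatorname{Ent}(\nu)-\operatorname{Ent}(z\mid x)$, where $\operatorname{Ent}$ is Shannon entropy. For $\beta\ge0$, the Gibbs inequality gives

$$
0\le\operatorname{Ent}(z\mid x)\le\beta\,\pi(x\ne z)+|\mathcal X|e^{-\beta}.
$$

Since $|\mathcal X|\le n^C$, some $\beta\asymp L$ makes the last term at most $n^{-2}$. Moreover $\delta\le hL$ and $\pi(x\ne z)\lesssim\pi G/H$, so $\delta\beta\,\pi(x\ne z)\lesssim L^{-2}\pi G$. Altogether,

$$
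(1-CL^{-2})\,T(t)-Ln^{-2}\le\mathsf S(\mu_t,\nu)-C_0-\delta\operatorname{Ent}(\nu)\le T(t).\tag{19}
$$

**Two priors.** For every even $m$, there are two probability measures on $[-1,1]$ whose moments agree up to order $m$ and whose first absolute moments differ by at least $c/m$ (Cai and Low, 2011, Lemma 1, with Bernstein's approximation rate for $|t|$). Take $m\asymp L$ and draw the $t_j$ independently from one of these measures.

The two means of $T$ differ by some $\Delta\gtrsim Hw\alpha/L$. The standard deviations are $O(Hw\alpha/\sqrt N)=o(\Delta)$. Up to powers of $L$, the numbers $H,w,N$ equal $h$, $r_0^{-p}$ and $r_0^qh^{-d/2}$. The choice of $r_0$ then gives $\Delta\ge L^{-C}\rho_n$. Since $\rho_n\ge n^{-9/10}$, the errors in (19) are also $o(\Delta)$.

It remains to compare the two mixtures of sample laws. The block counts $n_j\sim\mathrm{Bin}(n,w/N)$ have a joint law independent of $t$. Given these counts, the information in block $j$ consists of $n_j$ signs of mean $\alpha t_j$. Expanding in Walsh functions, the squared $L^2$ distance between the two mixture densities of these signs, relative to the uniform law, is at most $4\sum_{l>m}\binom{n_j}l\alpha^{2l}$. Since $\mathbb E\binom{n_j}l\alpha^{2l}\le1/l!$, the total variation distance between the full mixtures is at most $N/\sqrt{m!}=o(1)$.

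An estimator with worst-case risk below a small multiple of $\Delta$ would distinguish the two mixtures. This is impossible for large $n$, so the risk is at least $c\Delta$. ∎

## Appendix C. Proofs of the Auxiliary Lemmas

We use three classical bounds on metric entropy at accuracy $\eta$ (van der Vaart and Wellner, 1996, Section 2.7). A bounded subset of $C^s$ on a ball in $\mathbb R^d$ has uniform entropy $O(\eta^{-d/s})$. Uniformly bounded and uniformly Lipschitz convex functions on an interval have uniform entropy $O(\eta^{-1/2})$. Uniformly bounded monotone functions have $L^2(Q)$ entropy $O(1/\eta)$ for every probability measure $Q$.

### C.1 Charts and cells

For $r\ge2$, let $D=[r,4r]\times[-\sqrt r,\sqrt r]^{d-1}$ and

$$
z(y_1,y')=\sqrt{ry_1}\;\frac{(1,\ y'/\sqrt r)}{\sqrt{1+|y'|^2/r}} .
$$

The images of $D$ under $2d$ rotated copies of this map cover $\Omega_r$. For $r=1$, use the identity map on $D=B(2)$. Put $D^+=D+B(\sqrt r/2)$. Its image lies in $B(3r)$.

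For $r\ge2$, we have $|z(y)|^2=ry_1$, and $z(y)/r$ is a fixed smooth function of $(y_1/r,y'/\sqrt r)$ on a fixed compact set. So on $D^+$, for every $r$, the functions $b|z(y)|^2+\langle a,z(y)\rangle$ in (3) have two properties. Their gradients lie in

$$
P=C\big([-r,r]\times[-\sqrt r,\sqrt r]^{d-1}\big),\qquad|P|\asymp r^q,
$$

and their derivatives of each order $s\ge2$ are $O_s(1)$. Differentiating (3), each $g\in\mathcal G_\delta$ has gradient in $P$ and Hessian at least $-CI$ in these coordinates.

**Lemma 9 (Cells).** *Let $g\in\mathcal G_\delta$ and $0<h\le r/64$. In each chart, $D+B(3\sqrt h)$ is covered by $O(r^qh^{-d/2})$ cells $y_i+\frac12E_i$. Here $y_i\in D+B(3\sqrt h)$, each $E_i\subset B(\sqrt h)$ is a centered ellipsoid, and $g$ is within $O(h)$ of an affine function on $y_i+E_i$.*

*Proof.* Extend the convex function $g+C|y|^2$ from $D^+$ to $\mathbb R^d$ as the supremum of its tangent planes, and call the extension $\varphi$. After enlarging $P$ by a constant factor, it contains $D^+$, $B(\sqrt h)$ and all slopes of $\varphi$. Define the symmetric convex bodies

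$$
Q_y=\{v\in B(\sqrt h):\ \varphi(y+v)+\varphi(y-v)-2\varphi(y)\le h\}.
$$

If $l_y$ is a supporting affine function at $y$, then $0\le\varphi-l_y\le h$ on $y+Q_y$. So for $y'\in y+\frac12Q_y$, the second difference at $y'$ along any $v\in\frac12Q_y$ is at most $2h$. Convexity then gives $\frac14Q_y\subset Q_{y'}$. Applying this twice,

$$
\tfrac14Q_y\subset Q_{y'}\subset4Q_y\qquad\text{for }y'\in y+\tfrac18Q_y.\tag{20}
$$

Let $t=1/(34\sqrt d)$. Choose a maximal family of points $y_i\in D+B(3\sqrt h)$ for which the sets $y_i+tQ_{y_i}$ are disjoint. By maximality and (20), the sets $y_i+17tQ_{y_i}$ cover $D+B(3\sqrt h)$. John's theorem gives centered ellipsoids with $E_i\subset Q_{y_i}\subset\sqrt d\,E_i$. These have the required properties, and it remains to count them.

Let $\partial_h\varphi(y)\subset P$ be the set of $\xi$ such that $\varphi(y+v)\ge\varphi(y)+\langle\xi,v\rangle-h$ for all $v$. Put $\Sigma_y=\partial_h\varphi(y)+B(\sqrt h)$. By Rockafellar (1970, Section 23),

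$$
\max_{\xi\in\partial_h\varphi(y)}\langle\xi-\nabla l_y,v\rangle=\inf_{s>0}\frac{(\varphi-l_y)(y+sv)+h}s .
$$

By convexity, the right side is at least $h$ whenever $(\varphi-l_y)(y+v)\ge h$. Hence $Q_y$ contains $\frac h4$ times the polar body of $\Sigma_y-\Sigma_y$. Enclosing $\Sigma_y$ in an ellipsoid of comparable volume gives $|Q_y|^{-1}\lesssim h^{-d}|\Sigma_y|$.

Integrate this over the disjoint sets $y_i+tQ_{y_i}\subset P$ and use (20). The number of cells is at most $Ch^{-d}\int_P|\Sigma_y|\,dy$.

This integral is the volume of $\{(y,\xi):y\in P,\ \xi\in\Sigma_y\}$. If two points of this set satisfy $y+\xi=y'+\xi'$, then

$$
-|y-y'|^2=\langle\xi-\xi',y-y'\rangle\ge-2h-2\sqrt h\,|y-y'|,
$$

so $|y-y'|\le3\sqrt h$. Also $y+\xi\in3P$. In the coordinates $(y,y+\xi)$, Fubini's theorem bounds the volume by $C|P|h^{d/2}$. ∎

### C.2 Proof of Lemma 7

**Initial scale.** If $|z|=|z'|$, then $|g(z)-g(z')|\le8|z-z'|$. To determine $g$ on $B(3r)$ to accuracy $r/64$, it thus suffices to determine it to accuracy $r/128$ on $O(1)$ rays. On a ray with direction $\omega$, the function $s\mapsto g(s\omega)+2s^2$ is convex and $O(r)$-Lipschitz on $[0,3r]$, and it vanishes at $0$. After rescaling, the entropy bound for convex functions gives complexity $O(\sqrt r)=O(r^qr^{-d/2})$.

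**Refinement.** Work in one chart. Suppose a class has diameter at most $h\le r/64$ on $D+B(4\sqrt h)$. Apply Lemma 9 to one of its members. Every member $g$ is then within $O(h)$ of a common affine function $l_i$ on $y_i+E_i$.

Parametrize this ellipsoid affinely by $v\in B(1)$. The function $(g-l_i)/h$ is $O(1)$ and has Hessian at least $-CI$ in $v$, so it is $O(1)$-Lipschitz on $B(1/2)$. A refinement of complexity $O(1)$ per cell therefore reduces the diameter to $h/2$ on $D+B(3\sqrt h)$, which contains $D+B(4\sqrt{h/2})$. Summing $O(r^qh^{-d/2})$ over dyadic $h$ proves the first assertion.

**Below the regularization scale.** For each integer $m\ge1$ we have $\mathcal G_\delta\subset\mathcal G_{\delta/m}$: replace $\varrho$ in (3) by the law of the average of $m$ independent draws. So we may replace $\delta$ by some $\delta'\in[\delta_1/128,\delta_1/64]$. Stop the refinement at a scale $h\in[\delta',2\delta')$.

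On each ellipsoid, the function $u=e^{(g-l_i)/\delta'}$ is bounded above and below by positive constants. By Taylor expansion of the exponents in (3), it is a positive combination of functions $e^{\langle\xi,v\rangle+e(v)}$ with $\|e\|_{C^s(B(1))}=O_s(1)$. On $B(1/2)$, the derivatives of such a function up to order $s$ are bounded by

$$
C_s(1+|\xi|)^se^{|\xi|/2}\le C_s'\int_{B(1)}e^{\langle\xi,v\rangle+e(v)}dv,
$$

because the integral is at least $c\,e^{3|\xi|/4}$. Summing gives $\|u\|_{C^s(B(1/2))}=O_s(1)$. With $s\ge d/\alpha$, accuracy $\eta$ for $g$ requires complexity $O_\alpha((\delta_1/\eta)^\alpha)$ per cell. There are $O(r^q\delta_1^{-d/2})$ cells. ∎

### C.3 Proof of Lemma 8

**(i)** Let $G$ be a standard Gaussian vector in the span of the supports of $\mu$ and $\bar\mu$. We use the Sudakov and dual Sudakov inequalities (Ledoux and Talagrand, 1991, Section 3.3). The first bounds the Euclidean entropy of a set $T$ by $C(\mathbb E\sup_{u\in T}\langle G,u\rangle)^2/\eta^2$. The second bounds the entropy of the Euclidean unit ball in a seminorm $\|\cdot\|_*$ by $C(\mathbb E\|G\|_*)^2/\eta^2$. In both, $C$ is universal.

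Each column of $A$ lies in $T=\{\int xb\,d\bar\mu:\|b\|_{L^2(\bar\mu)}\le3\}$, whose Gaussian width is at most $3$. So $T$ is covered by $e^{O(k)}$ Euclidean balls of radius $ck^{-1/2}$. For $\|u\|_*=\|\langle u,x\rangle\|_{L^4(\mu)}$ we have $\mathbb E\|G\|_*\le3^{1/4}$. So each of these balls is covered by $e^{O(k)}$ balls of $\|\cdot\|_*$-radius $c/k$. Apply this to the $d$ columns.

**(ii)** The function $g^\circ$ is convex in $|z|^2$ and vanishes at $0$. Hence $g^\circ(z)/|z|^2$ is a monotone function of $|z|$ with values in $[-2,2]$. Apply the entropy bound for monotone functions with $Q$ proportional to $|z|^4\nu$.

**(iii)** Let $R=(kh_k^{d/2})^{1/q}\ge1$ and $\eta_r=\tau_k(\beta)r^\beta=h_k(r/R)^\beta$. If $\eta_r>r$, the claim on $\Omega_r$ follows from $|g-g^\circ|\le8|z|$. On the other shells, apply Lemma 7 with accuracy $\eta_r$.

For $r\ge R$, the first bound of that lemma is $O(k(r/R)^{q-\beta d/2})$, and the exponent is negative. If $r<R$, then $R>1$ and so $h_k=\delta_1$. The second bound, with $\alpha=q/(2\beta)$, is then $O_\beta(k(r/R)^{q/2})$. Both dyadic sums are $O_\beta(k)$. ∎
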